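\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimism along Fixed Directions:\\ A Short Proof of the KL-UCRL Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the KL-UCRL algorithm of Filippi, Capp\'e and Garivier (2010) in a communicating Markov decision process with $S$ states, $A$ actions and diameter $D$. We give a short, self-contained proof of its regret bound that never shows that the true model lies in the confidence set. Optimism is checked along finitely many fixed directions, so no deviation inequality for the multinomial Kullback-Leibler divergence is needed. With the original tuning, the regret is at most $12DS\sqrt{AT\log(2eS^2A\log(T)/\delta)}$ with probability $1-\delta$. This gives the published bound $24DS\sqrt{AT\log(\log(T)/\delta)}$ whenever $2eS^2A\le(\log(T)/\delta)^3$. A two-state example shows that some such condition is necessary: the published formula, whose logarithm omits the size of the model, is false for large $A$.
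\end{abstract}

\section{Introduction}

An agent that learns to control an unknown Markov decision process (MDP) is judged by its \emph{regret}, the reward it loses relative to an optimal policy. An \emph{optimistic} agent keeps a set of plausible models and acts as if the most favorable one were true. Burnetas and Katehakis \cite{BK} built such sets from the Kullback-Leibler (KL) divergence and obtained asymptotic guarantees. Jaksch, Ortner and Auer \cite{JOA} proved finite-time bounds in communicating MDPs for UCRL2, which uses $L^1$-balls. The KL-UCRL algorithm of Filippi, Capp\'e and Garivier \cite{FCG} combines the two approaches, and their main theorem bounds its regret by a multiple of $\sqrt{T\log\log T}$.

The proof in \cite{FCG} first shows that the true model is plausible at all times. It then follows the analysis of UCRL2, of which \cite[Chapter~38]{LS} gives a streamlined account. The first step is delicate because the KL-balls are small, and it relies on a multinomial deviation inequality that Garivier and Leonardi \cite{GL} prove by a fine peeling argument. The later analysis of Talebi and Maillard \cite{TM} imports this step unchanged. The mixture bound of \cite{JKM} has a shorter proof, but its threshold grows like $\log T$ rather than $\log\log T$, which is too fast for the radii of KL-UCRL.

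In this paper, we dispense with that step. We only ask a KL-ball to contain a vector that does as well as the true transition law against a \emph{fixed} function, which is either the optimal bias or an expected hitting time. This is a one-dimensional question, and a dyadic family of martingales settles it. Evaluating the optimistic Bellman equation at a single state then gives both optimism and the control of the bias. Finally, one sum pays for the estimation errors and for the changes of policy.

Optimism in the direction of the optimal value is a known idea. It is used in episodic MDPs by Azar, Osband and Munos \cite{AOM} and, in the KL form closest to ours, by Tiapkin et al.\ \cite{Tia}. The reduction to one dimension is the duality of Honda and Takemura \cite{HT}. The martingales it produces are the wealth processes of sequential betting, for which iterated-logarithm bounds are obtained by mixing in \cite{OJ,AR}. The general plan of telescoping the optimistic bias over doubling episodes remains that of \cite{JOA}.

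Sections~\ref{sec:mdp} and~\ref{sec:algo} describe the model and the algorithm. Section~\ref{sec:regret} proves the regret bound and shows that its published statement needs a correction. Section~\ref{sec:disc} compares the proof with the earlier one. The two deviation lemmas are proved in the appendices.

\section{Markov Decision Process}\label{sec:mdp}

The state space $\X$ has $S\ge2$ elements and the action space $\A$ has $A$ elements. At time $t\ge1$, the agent is in state $X_t$, chooses $A_t$, receives $R_t\in[0,1]$ and moves to $X_{t+1}$. Given the past and $(X_t,A_t)=(x,a)$, the law of $(R_t,X_{t+1})$ depends only on $(x,a)$. We write $r(x,a)$ for the mean reward, $p_{xa}$ for the law of the next state, and $q'v=\sum_yq(y)v(y)$.

Let $d_y(x)$ be the smallest expected time to reach $y$ from $x$, over all policies, with $d_y(y)=0$. The MDP is assumed to be communicating, so that its diameter $D=\max_{x,y}d_y(x)\ge1$ is finite. (With one state we would have $D=0$, and no bound proportional to $D$ could hold.) For $x\ne y$, let $a_y(x)$ be the first action of a policy attaining $d_y(x)$. By the Markov property,
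\begin{equation}\label{eq:hit}
d_y(x)\ge1+p_{xa}'d_y\qquad\text{for }a=a_y(x).
\end{equation}
Let $\rho^*\in[0,1]$ be the optimal average reward. By the Bellman equation for communicating MDPs \cite{Put}, there are a vector $h^*$ and a policy $\pi^*$ such that, for all $x$,
\begin{equation}\label{eq:bell}
\rho^*+h^*(x)=r(x,a)+p_{xa}'h^*\qquad\text{for }a=\pi^*(x).
\end{equation}
The regret is $\reg_T=\sum_{t=1}^T(\rho^*-R_t)$.

\section{The KL-UCRL algorithm}\label{sec:algo}

Fix an integer horizon $T>5$ and $\delta\in(0,1)$. The tuning of \cite{FCG} is
\begin{gather*}
B=\log\frac{2eS^2A\log T}{\delta},\qquad
C_R=\sqrt{\frac{\log(4SA\log(T)/\delta)}{1.99}},\\
C_P=S\bigl(B+\varphi(B+1/\log T)\bigr),\qquad\text{where }\varphi(u)=(1+1/u)\log u.
\end{gather*}
Time is divided into episodes. At the start of episode $k$, let $N_k(x,a)$ be the number of earlier visits to $(x,a)$, replaced by $1$ if there were none. Let $\hat r_k(x,a)$ and $\hat p_k(x,a)$ be the empirical mean reward and transition law. With $KL(p,q)=\sum_yp(y)\log(p(y)/q(y))$, define the optimistic reward and the KL-ball of probability vectors
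\begin{align*}
\tilde r_k(x,a)&=\hat r_k(x,a)+C_R/\sqrt{N_k(x,a)},\\
\K_k(x,a)&=\{q:\ KL(\hat p_k(x,a),q)\le C_P/N_k(x,a)\}.
\end{align*}
For an unvisited pair, $\hat r_k=0$ and the ball is the whole simplex. The algorithm takes a solution $(\rho_k,h_k)$ of the extended optimality equation
\begin{equation}\label{eq:ext}
\rho_k+h_k(x)=\max_{a\in\A}\ \max_{q\in\K_k(x,a)}\bigl(\tilde r_k(x,a)+q'h_k\bigr),\qquad x\in\X,
\end{equation}
and in state $x$ it plays a maximizing action $\pi_k(x)$. The choice of solution and the breaking of ties are arbitrary. A new episode starts when the pair $(x,a)$ about to be played has already been played $N_k(x,a)$ times in the current one.

\section{Regret bounds}\label{sec:regret}

\subsection{Theoretical results}

Theorem~1 of \cite{FCG} states that, with probability $1-\delta$,
\begin{equation}\label{eq:pub}
\reg_T\le24\,DS\sqrt{AT\log(\log(T)/\delta)}.
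\end{equation}
The argument given there produces a term proportional to $\sqrt{C_P}\ge\sqrt{SB}$, so the logarithm it supports is $B$. We prove the theorem in that form.

\begin{theorem}\label{th:main}
For every $T>5$ and every initial state, with probability at least $1-\delta$, KL-UCRL satisfies
\[
\reg_T\le12\,DS\sqrt{ATB}\le24\,DS\sqrt{AT\log(SA\log(T)/\delta)}.
\]
In particular, \eqref{eq:pub} holds with this probability whenever $2eS^2A\le(\log(T)/\delta)^3$.
\end{theorem}

For a given MDP, the last condition holds as soon as $T$ is large or $\delta$ is small. For $\delta=0.05$, it holds for all $T>5$ when $S^2A\le8000$. It cannot simply be dropped.

\begin{theorem}\label{th:counter}
Fix $\delta$. For all large $A$, there is a deterministic MDP with $A$ actions, $S=2$ and $D=1$ on which KL-UCRL with horizon $T=A^2$ always has $\reg_T\ge\frac16\sqrt{AT\log A}$.
\end{theorem}

In this example the right-hand side of \eqref{eq:pub} is $O(\sqrt{AT\log\log A})$. Thus \eqref{eq:pub} is false in general, whatever constant replaces $24$, and the logarithm must depend on $A$. We do not claim that it must also depend on $S$.

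\subsection{Proof of Theorem~\ref{th:main}}

Besides \eqref{eq:bell}, we quote three classical facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $u>0$ with probability at most $1/u$.
\item \emph{Hoeffding's lemma.} If $Z$ is centered and lies in an interval of length $1$, then $\E e^{\lambda Z}\le e^{\lambda^2/8}$ for all real $\lambda$.
\item \emph{Pinsker's inequality.} For probability vectors $p,q$ and $g\in[0,D]^\X$, we have $(q-p)'g\le D\sqrt{KL(p,q)/2}$.
\end{itemize}
From the first two, the appendices derive the following lemmas. Lemma~\ref{lem:hoef} is essentially the inequality of Garivier and Moulines \cite{GM}.

\begin{lemma}\label{lem:dir}
Let $\hat p_n$ be the empirical law of the first $n$ terms of an i.i.d.\ sequence with law $p$ on $\X$. Fix a vector $v$ and $C\ge\log4$. With probability at least $1-\lceil\log_2(2T)\rceil e^{-C/2}$, for every $1\le n\le T$ there is a probability vector $q$ with $KL(\hat p_n,q)\le C/n$ and $q'v\ge p'v$.
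\end{lemma}

\begin{lemma}\label{lem:hoef}
Let $Z_1,\dots,Z_T$ be martingale differences, each lying, given the past, in an interval of length $\ell$. For $u>0$, with probability at least $1-(1+3.6\log T)e^{-1.99u^2}$, we have $Z_1+\dots+Z_n\le\ell u\sqrt n$ for all $n\le T$.
\end{lemma}

\paragraph{Constants.}
Since $\reg_T\le T$, we may assume $T>144D^2S^2AB$. As $B\ge\log(8e\log6)>3$, this gives $\log T\ge7$, and then $B\ge\log(56e)>5$. The function $\varphi$ is increasing, with $\varphi(5)>\log6$ and $\varphi(B+1/7)\le1.2\log(B+1/7)\le0.4B$. Hence
\begin{equation}\label{eq:CP}
S(B+\log6)\le C_P\le1.4\,SB.
\end{equation}
Put $c=\sqrt{C_P/2}$. Then $c\ge2.6$ and $1\le C_R\le\sqrt{B/1.99}\le0.71c$, so
\begin{equation}\label{eq:CR}
C_R+2\le1.5\,c.
\end{equation}

\paragraph{The favorable event.}
Rescale the optimistic bias by setting
\[
\kappa_k=\max\Bigl(1,\frac{\max h_k-\min h_k}{D}\Bigr),\qquad
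g_k=\frac{h_k-\min h_k}{\kappa_k}\in[0,D]^\X.
\]
For a time $t$ in episode $k$, let
\[
Z_t=r(X_t,A_t)+p_{X_tA_t}'g_k-R_t-g_k(X_{t+1}).
\]
Given the history up to the choice of $A_t$, this variable is centered and lies in an interval of length $1+D\le2D$. We call \emph{tests} the $S^2$ deterministic triples
\[
(x,\pi^*(x),h^*)\quad(x\in\X)\qquad\text{and}\qquad(x,a_y(x),-d_y)\quad(x\ne y).
\]

\begin{proposition}\label{prop:event}
With probability at least $1-\delta$, the following hold, where $k$ ranges over the episodes started by time $T$.
\begin{enumerate}
\item[(i)] $\tilde r_k(x,\pi^*(x))\ge r(x,\pi^*(x))$ for every $x$.
\item[(ii)] For every test $(x,a,v)$, some $q\in\K_k(x,a)$ has $q'v\ge p_{xa}'v$.
\item[(iii)] For all $(x,a)$, all $q\in\K_k(x,a)$ and all $g\in[0,D]^\X$,
\[
\tilde r_k(x,a)+q'g\le r(x,a)+p_{xa}'g+\frac{C_R+3Dc}{\sqrt{N_k(x,a)}}.
\]
\item[(iv)] $Z_1+\dots+Z_T\le2Dc\sqrt T$.
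\end{enumerate}
\end{proposition}

\begin{proof}
Items (i)--(iii) are immediate for unvisited pairs. We may draw in advance, for each pair, an i.i.d.\ sequence of rewards and next states $(R,Y)$ that its successive visits reveal. We apply the lemmas to these sequences. They are uniform in $n\le T$, so they cover the random sample sizes $N_k(x,a)$. Their prefactors satisfy $\lceil\log_2(2T)\rceil\le1.75\log T$ and $1+3.6\log T\le3.75\log T$.

By Lemma~\ref{lem:hoef} with $\ell=1$ and $u=C_R$, (i) fails with probability at most
\[
3.75\,S\log(T)\,e^{-1.99C_R^2}\le0.94\,\delta.
\]
By Lemma~\ref{lem:dir} and \eqref{eq:CP}, (ii) fails with probability at most
\[
1.75\,S^2\log(T)\,e^{-B}/6\le0.055\,\delta.
\]
Finally, apply Lemma~\ref{lem:hoef} with $\ell=2D$ and $u=c$ to $(Z_t)$, and to the centered variables $R+g(Y)-r(x,a)-p_{xa}'g$ for each pair and each vertex $g\in\{0,D\}^\X$, as in \cite{Wei}. By \eqref{eq:CP}, $1.99c^2\ge B+4S$, so the total failure probability is at most
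\[
3.75\cdot2^{S+1}SA\log(T)\,e^{-B-4S}=\frac{3.75}{eS}(2e^{-4})^S\delta\le0.001\,\delta.
\]
Outside this event, (iv) holds, and each visited pair satisfies
\[
\hat r_k(x,a)+\hat p_k(x,a)'g\le r(x,a)+p_{xa}'g+2Dc/\sqrt{N_k(x,a)}
\]
at the vertices, hence on the whole cube. Pinsker's inequality gives $(q-\hat p_k(x,a))'g\le Dc/\sqrt{N_k(x,a)}$, and (iii) follows.
\end{proof}

\paragraph{Optimism.}
The next inequality is all that we need from \eqref{eq:ext}.

\begin{proposition}\label{prop:opt}
Assume (i) and (ii). For every state $x$ and $a=\pi_k(x)$, some $q\in\K_k(x,a)$ satisfies
\begin{equation}\label{eq:opt}
\rho^*+g_k(x)\le\tilde r_k(x,a)+q'g_k.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to show that $\rho_k\ge\kappa_k\rho^*$. Indeed, dividing \eqref{eq:ext} by $\kappa_k\ge1$ and using $\tilde r_k\ge0$ then gives \eqref{eq:opt}.

Suppose that $(x,a,v)$ is a test and that $x$ minimizes $h_k-\kappa_kv$. With $q$ from (ii), we have $q'h_k-h_k(x)\ge\kappa_k(q'v-v(x))$ by minimality. So \eqref{eq:ext} gives
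\begin{equation}\label{eq:touch}
\rho_k\ge\tilde r_k(x,a)+\kappa_k\bigl(p_{xa}'v-v(x)\bigr).
\end{equation}
If $\kappa_k=1$, take $v=h^*$ and any minimizer $x$. By (i) and \eqref{eq:bell}, the right-hand side of \eqref{eq:touch} is at least $\rho^*$.

If $\kappa_k>1$, let $y$ maximize $h_k$, let $z\ne y$ minimize it, and take $v=-d_y$. Since
\[
h_k(z)+\kappa_kd_y(z)\le h_k(z)+\kappa_kD=h_k(y)+\kappa_kd_y(y),
\]
the function $h_k-\kappa_kv$ has a minimizer $x\ne y$. By \eqref{eq:hit}, the right-hand side of \eqref{eq:touch} is at least $\kappa_k\ge\kappa_k\rho^*$.
\end{proof}

\paragraph{Summation.}
For a time $t$ in episode $k$, let $w_t=N_k(X_t,A_t)^{-1/2}$, and put $W=\sum_{t\le T}w_t$. On the event of Proposition~\ref{prop:event}, \eqref{eq:opt} and (iii) give
\[
\rho^*-R_t\le(C_R+3Dc)\,w_t+Z_t+g_k(X_{t+1})-g_k(X_t).
\]
The last difference telescopes to at most $D$ per episode. In a completed episode, some pair is played $N_k(x,a)$ times and contributes $\sqrt{N_k(x,a)}\ge1$ to $W$. So there are at most $W+1$ episodes, and by (iv) and \eqref{eq:CR},
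\begin{equation}\label{eq:sum}
\begin{split}
\reg_T&\le(C_R+3Dc+D)W+2Dc\sqrt T+D\\
&\le4.5\,DcW+2Dc\sqrt T+D.
\end{split}
\end{equation}
If time $t$ is the $i$-th visit to its pair, then $i\le2N_k(X_t,A_t)$, that is, $w_t\le\sqrt{2/i}$. A pair visited $n$ times therefore contributes at most $\sqrt{8n}$ to $W$, and $W\le\sqrt{8SAT}$ by the Cauchy--Schwarz inequality. As $2\sqrt T\le\frac12\sqrt{8SAT}$, we conclude that
\[
\reg_T\le5Dc\sqrt{8SAT}+D=10D\sqrt{C_PSAT}+D\le12\,DS\sqrt{ATB},
\]
using \eqref{eq:CP}, $10\sqrt{1.4}<11.9$ and $T\ge e^7$.

For the other two claims, put $u=\log(T)/\delta\ge\log6$. Then $e^B=2eS^2Au$ is always at most $(SAu)^4$, and it is at most $u^4$ when $2eS^2A\le u^3$. \qed

\subsection{Proof of Theorem~\ref{th:counter}}

Let every action lead to the other state. Action $1$ pays $\Delta=C_R/(2\sqrt A)$ and all other actions pay $0$. Take $A\ge32$ large enough that $\Delta\le1/2$. Then $D=1$ and $\rho^*=\Delta$.

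Fix a state $x$ and an episode $k$ with $N_k(x,1)>4A$. Since $T=A^2$, some action $a$ has $N_k(x,a)\le A$. Its ball contains $\K_k(x,1)$, because it either has the same center and a larger radius or is the whole simplex. Moreover $\tilde r_k(x,a)\ge2\Delta>\tilde r_k(x,1)$. Hence $\pi_k(x)\ne1$, whatever $h_k$ is.

The pair $(x,1)$ is thus played only in episodes with $N_k(x,1)\le4A$, so at most $8A$ times in all. Since $C_R^2\ge\frac12\log A$, we obtain
\[
\reg_T\ge\Delta(A^2-16A)\ge\tfrac14C_R\sqrt{AT}\ge\tfrac16\sqrt{AT\log A},
\]
as claimed. \qed

\section{Discussion}\label{sec:disc}

\subsection*{What is no longer needed}

The proof in \cite{FCG} imports four results from \cite{GL,JOA} that play no part above.
\begin{enumerate}
\item \emph{The time-uniform multinomial KL inequality.} Lemma~\ref{lem:dir} is one-sided and one-dimensional. It can afford to lose a factor $2$ in the exponent, so halving a parameter takes the place of the peeling argument.
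\item \emph{The span bound for extended value iteration.} Inequality \eqref{eq:touch} handles both the span and optimism, without reference to the policies or iterates of an extended MDP. Its second use is an analogue of the bound on the span by gain times diameter in \cite{BT}.
\item \emph{The logarithmic bound on the number of episodes.} The episodes are charged to $W$, so there is no separate term of order $DSA\log T$ to absorb.
\item \emph{The inductive bound on sums over episodes.} Numbering the visits to each pair reduces it to $\sum_{i\le n}i^{-1/2}\le2\sqrt n$.
\end{enumerate}
The failure probabilities also add up to less than $\delta$ with the original tuning, whereas the confidence event of \cite{FCG} is already charged $2\delta$.

\subsection*{Variants of the algorithm}

The optimistic rewards of \cite{FCG} may exceed $1$, so the span of $h_k$ may exceed $D$. The factor $\kappa_k$ accounts for this at no cost. Both theorems also hold, with the same proofs, if $\tilde r_k$ is truncated at $1$.

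Equation \eqref{eq:ext} need not be solved exactly. Let $t_k$ be the starting time of episode $k$. Suppose that the right-hand side of \eqref{eq:ext} lies between $\rho_k+h_k(x)-t_k^{-1/2}$ and $\rho_k+h_k(x)$, as the stopping rule of \cite{JOA} for extended value iteration ensures. Then \eqref{eq:touch} is unchanged, and \eqref{eq:opt} gains a term $t_k^{-1/2}\le w_t$. This adds $W$ to the first line of \eqref{eq:sum}. By \eqref{eq:CR} the second line still holds, and so does Theorem~\ref{th:main}.

\appendix

\section{A linear function over a KL-ball}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
Let $y^*$ maximize $v$. If $p'v=v(y^*)$, then $q=\hat p_n$ works almost surely. Otherwise put
\[
\xi(y)=\frac{p'v-v(y)}{v(y^*)-p'v},\qquad
M_n(\lambda)=\prod_{i=1}^n\bigl(1+\lambda\xi(Y_i)\bigr)\quad(0\le\lambda\le1),
\]
where $(Y_i)$ is the sample. We have $p'\xi=0$ and $\xi\ge\xi(y^*)=-1$, so each $M_n(\lambda)$ is a nonnegative martingale started at $1$. The requirement $q'v\ge p'v$ reads $q'\xi\le0$.

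Let $J=\lceil\log_2(2T)\rceil$. By Ville's inequality, with probability at least $1-Je^{-C/2}$ we have $M_n(\mu)\le e^{C/2}$ for all $n$ and all $\mu\in\{2^{-1},\dots,2^{-J}\}$. On this event, $M_n(\lambda)\le e^C$ for all $n\le T$ and all $\lambda\in[0,1]$:
\begin{itemize}
\item If $\lambda\ge2^{-J}$, take a grid point $\mu\in[\lambda/2,\lambda]$. Since $\log M_n$ is concave and vanishes at $0$, we get $\log M_n(\lambda)\le(\lambda/\mu)\log M_n(\mu)\le C$.
\item If $\lambda<\mu=2^{-J}$, then $(1-\mu)(1+\lambda\xi)\le1+\mu\xi$ for either sign of $\xi$. As $(1-\mu)^n\ge1-T\mu\ge1/2$, we get $M_n(\lambda)\le2M_n(\mu)\le e^C$.
\end{itemize}

Now fix $n$ and, following \cite{HT}, let $\lambda$ maximize $M_n$ on $[0,1]$. Since $M_n(\lambda)\ge1$, we have $1+\lambda\xi>0$ on the support of $\hat p_n$. Put $q_0=\hat p_n/(1+\lambda\xi)$ on that support and $q_0=0$ elsewhere. The derivative of $\frac1n\log M_n$ at $\lambda$ is $s=q_0'\xi$, so maximality gives $\lambda s\ge0$ and $(1-\lambda)s\le0$. Let $q$ be $q_0$ with an extra mass $\lambda s$ at $y^*$. Its total mass is $q_0'(1+\lambda\xi)=1$, and
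\[
q'\xi=(1-\lambda)s\le0,\qquad
KL(\hat p_n,q)\le\frac1n\log M_n(\lambda)\le\frac Cn.\qedhere
\]
\end{proof}

\section{A time-uniform Hoeffding inequality}

\begin{proof}[Proof of Lemma~\ref{lem:hoef}]
By scaling, assume $\ell=1$, and write $\Sigma_n=Z_1+\dots+Z_n$. By Hoeffding's lemma, $\exp(\lambda\Sigma_n-n\lambda^2/8)$ is a supermartingale for every $\lambda$. We use the standard device of a geometric grid,
\[
\lambda_j=4u\cdot0.93\cdot1.15^{-j},\qquad0\le j\le\log_{1.15}\sqrt T,
\]
which has at most $1+3.6\log T$ points. Suppose that $\Sigma_n>u\sqrt n$ for some $n\le T$, and take $j=\lfloor\log_{1.15}\sqrt n\rfloor$. Then $\lambda_j=4u\theta/\sqrt n$ with $|\theta-1|\le0.07$, and
\[
\lambda_j\Sigma_n-n\lambda_j^2/8\ge2u^2\bigl(1-(\theta-1)^2\bigr)\ge1.99u^2.
\]
Ville's inequality and a union bound over $j$ finish the proof.
\end{proof}

\end{document}
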